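# Lower Bounds for Learning Propositional Horn Sentences Without Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional lower bounds for learning positive acyclic Horn sentences from equivalence queries with clauses as counterexamples. Hypotheses may be arbitrary positive Horn sentences over the $n$ given variables, and the learner is charged only for the total length of its equivalence queries. The cost is $2^{\Omega(n)}$ even for targets of depth two with at most $n$ clauses, so brute force is optimal up to the constant in the exponent. With three literals per clause the cost is $2^{\Omega(n/\log^5 n)}$. With two literals per clause it is $2^{\Omega(\sqrt n)}$, and a computationally unbounded learner attains this exponent up to logarithmic factors. In the two-literal case, a learner of polynomial cost needs $n^{2-o(1)}$ of Angluin's requests for hints, nearly enough to ask about every possible clause.

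## 1 Introduction

Angluin [1] showed that acyclic Horn sentences can be learned in polynomial time from equivalence queries and requests for hints. She also gave two conditional reasons why equivalence queries with clauses as counterexamples should not suffice alone. First, a polynomial time learner would predict Boolean circuits [1, Appendix B]. Second, if both targets and hypotheses are acyclic with two literals per clause, while counterexamples may be long, a polynomial time learner would imply $P=NP$ [1, Section 7.3].

We ask how much it costs to do without hints. As in her general model, a hypothesis is any positive Horn sentence over the given variables. It may be cyclic, have long clauses, and be much larger than the target. Computation is free, and the cost is the total length of the equivalence queries.

The cost for general acyclic targets turns out to be $2^{\Theta(n)}$. It is still $2^{\Omega(n/\log^5 n)}$ with three literals per clause. For two literals per clause, where the problem is to learn reachability in a directed graph, we find a tradeoff: $2^L$ queries with at most $2^k$ clauses each can succeed only if $kL=\Omega(n)$. An upper bound matches this up to logarithmic factors. The tradeoff holds at depth three, whereas graphs of depth two can be learned in polynomial time. A few hints do not remove the difficulty, since polynomial cost at depth three requires $n^{2-o(1)}$ of them.

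Polynomial time algorithms using membership queries in place of hints were given by Angluin, Frazier, and Pitt [4] for assignments and by Frazier and Pitt [7] for clauses. The closest lower bounds we know come from Angluin's method of approximate fingerprints [3], which we also use. For DNF formulas it was sharpened by Hellerstein and Raghavan [9] and by Hellerstein, Kletenik, Sellie, and Servedio [8], who proved a tradeoff between the size and number of queries.

A monotone DNF formula can be read as a Horn sentence with a single consequent. However, the DNF bounds need long terms, and their exponent stops near $\sqrt n$, because polynomial size DNF is learnable with DNF hypotheses in time $2^{\tilde O(\sqrt n)}$ [8]. Our bounds pass this exponent with three literals per clause and reach it with two. With assignments as counterexamples, both of these classes are learnable in polynomial time [2].

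The new difficulty is that a Horn hypothesis can store intermediate results in the variables of the target. We limit this by making a random half of certain variables imply a *guard*, which the inputs never imply. A hypothesis that derives many of those variables then has an uninformative counterexample. We show that the few variables it can safely use are not enough.

## 2 Preliminaries

### 2.1 Horn sentences and closed sets

Let $V$ be a set of $n$ variables. A *clause* $(S\to v)$ has a set $S\subseteq V$ of antecedents and a consequent $v\in V$. A *sentence* is a conjunction of such clauses, so all our sentences are positive Horn sentences. The graph of a sentence has an edge from each antecedent of a clause to its consequent. If this graph is acyclic, the *depth* of the sentence is the length of its longest path. Logarithms are to base two.

A set is *closed* under a sentence $h$ if it contains the consequent of every clause of $h$ whose antecedents it contains. Write $\mathrm{cl}(S)$ for the least closed superset of $S$. It is computed by forward chaining, and $h$ implies $(S\to v)$ exactly when $v\in\mathrm{cl}(S)$ [1, Lemma 1]. Closures below are always taken under the hypothesis $h$.

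**Lemma 1** *Let $(M_y)_{y\in Y}$ be closed sets. Put $D(v)=\{y:v\notin M_y\}$ and $D(S)=\bigcup_{u\in S}D(u)$. If $v\in\mathrm{cl}(S)$, then $D(v)\subseteq D(S)$.*

If $y\notin D(S)$, then $S\subseteq M_y$, and hence $v\in M_y$. Q.E.D.

### 2.2 Small sentences

The *width* of a sentence is the largest number of antecedents in any of its clauses. A sentence is *$k$-small* if it has at most $2^k$ clauses **or** has width at most $k$.

Given disjoint pairs of variables $\{w(b,0),w(b,1)\}$, for $b\in P$, a *transversal* is a set consisting of one variable from each pair.

**Lemma 2** *Suppose that for every transversal $S$ there is a clause of $h$ whose antecedents include more than $k$ members of $S$ and no variable of the pairs outside $S$. Then $h$ is not $k$-small.*

Such a clause has more than $k$ antecedents. It fixes the choice in at least $k+1$ pairs, so it serves at most a fraction $2^{-k-1}$ of the transversals. Thus there are at least $2^{k+1}$ clauses. Q.E.D.

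### 2.3 Palettes

Let $B=\{0,1\}^d$ be a set of $R=2^d$ *colors*. A *palette system* assigns a set $P_a\subseteq B$ to each $a\in B$. Its *area* is the largest value of $|A'||B'|$ over sets $A',B'\subseteq B$ such that $B'\subseteq P_a$ for all $a\in A'$.

The following fact is standard in communication complexity [10].

**Lemma 3** *The inner product system $P_a=\{b:\langle a,b\rangle=0 \bmod 2\}$ has area at most $R$.*

The spans of $A'$ and $B'$ are orthogonal, so their dimensions sum to at most $d$. Q.E.D.

In this system $|P_a|=R/2$ for nonzero $a$, and $|P_a\cap P_{a'}|=R/4$ for distinct nonzero $a,a'$.

## 3 Formalization of the learning problem

### 3.1 Queries and their cost

We use the model of [1], with every clause meaningful. The learner knows $V$ but not the target $\phi_*$.

An *equivalence query* proposes a sentence $h$ over $V$. The reply is *yes* if $h$ is equivalent to $\phi_*$. Otherwise the teacher chooses a clause implied by exactly one of them. This counterexample is *positive* if $\phi_*$ implies it, and *negative* otherwise.

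A *request for a hint* proposes a clause. The reply is *no* if $\phi_*$ does not imply it, *one step* if a single clause of $\phi_*$ subsumes it, and otherwise an intermediate variable of some derivation. We use only the fact that there are at most $n+2$ possible replies. Our bounds therefore allow the most helpful choice of hints, and they apply to membership queries as well.

The learner *succeeds* when an equivalence query is answered *yes*. A final output is counted as one more such query. The *cost* of a run is the number of equivalence queries plus the total number of literals in them. Bounds on cost and queries are worst case bounds. A possibly randomized learner *learns* a class if it succeeds with probability at least $2/3$ for every target in the class and every teacher.

### 3.2 An unhelpful teacher

Fix positive integers $k$ and $L$. Consider a random target determined by $m$ independent random objects, called its *parts*. A part *defeats* $h$ if there are a clause $C$ and an event such that:

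- the event depends only on that part and has probability at least $1-4^{-L}$;
- whenever the event occurs, $C$ is a counterexample to $h$.

If a part does not defeat $h$, two facts follow at once.

**(F1)** Every clause implied by $h$ is implied by at least one possible target.

**(F2)** If that part alone makes the target imply $C$ with probability at least $1-4^{-L}$, then $h$ implies $C$.

The next lemma extends the fingerprint argument of [3] to several parts.

**Lemma 4** *Suppose every part defeats every $k$-small sentence. Consider a learner making at most $2^L$ equivalence queries, all $k$-small, and at most $q$ requests for hints. For some target and teacher, it succeeds with probability at most $(n+2)^q\,2^{-Lm}$.*

For each part $\gamma$ and each $k$-small $h$, fix a clause $C(h,\gamma)$ witnessing the defeat. The teacher keeps a pointer, initially at part 1. Given $h$, it advances the pointer until it is at a part $\gamma$ for which $C(h,\gamma)$ is a counterexample, and returns that clause. Once the pointer has passed all the parts, it answers by any fixed legal rule. Hints are also given by any fixed legal rule.

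Fix the learner's coins. In a successful run the pointer passes every part. Let $\tau_\gamma$ be the number of the equivalence query at which it passes part $\gamma$. The *record* of the run consists of $\tau_1,\ldots,\tau_m$ and the replies to requests for hints, padded to length $q$. There are at most $2^{Lm}(n+2)^q$ records.

A record determines the hypotheses $h_1,\ldots,h_{\tau_m}$. Indeed, for $j<\tau_m$ the reply to $h_j$ is $C(h_j,\gamma)$, where $\gamma$ is least with $\tau_\gamma>j$. A target can produce the record only if, for every $\gamma$, the clause $C(h_{\tau_\gamma},\gamma)$ fails to be a counterexample to $h_{\tau_\gamma}$. By independence this has probability at most $4^{-Lm}$.

Sum over records and average over the coins. The stated bound then holds for the random target, and hence for some fixed target. Q.E.D.

## 4 The lower bound for acyclic sentences

### 4.1 Hiding a circuit

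A *circuit* here has one leaf gate for each color. Each other gate has a nonempty set of earlier gates as children. The *support* of a leaf consists of its color, and the support of any other gate is the union of its children's supports. The circuit *computes* a palette system if, for each $a$, it has a designated set $O_a$ of gates whose supports have union $P_a$.

Given such a circuit, introduce the following variables:

- inputs $w(b,0)$ and $w(b,1)$ for each $b\in B$;
- an input $s_a$ and an output $x_a$ for each $a\in B$;
- two *gate variables* for each gate;
- a guard $z$.

Independently for each gate, choose one of its two variables uniformly to be *live*. The other is *dead*. These choices together form a single part. The target has these clauses.

1. Each of $w(b,0)$ and $w(b,1)$ implies the live variable of leaf $b$.
2. For each other gate, the live variables of its children together imply its live variable.
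3. The input $s_a$ and the live variables of $O_a$ together imply $x_a$.
4. Each dead variable implies $z$.

If there are $s$ gates, this acyclic sentence has $2s+4R+1$ variables and $2s+2R$ clauses.

**Lemma 5** *Suppose the palette system has area at most $\Lambda$ and*
$$\sum_a|P_a|>kR+2L\Lambda.$$
*Then the single part defeats every $k$-small sentence.*

Suppose $h$ is not defeated. We show that it is not $k$-small.

Let $W$ be the set of all inputs, and let $E$ be the set of gate variables in $\mathrm{cl}(W)$. The probability that $E$ contains no dead variable is at most $2^{-|E|}$. If $|E|\ge2L$, then $h$ implies $(E\to z)$ by (F2), and so implies $(W\to z)$. No target implies this clause, contrary to (F1). Hence $|E|<2L$.

Apply Lemma 1 to the closed sets
$$M_b=\mathrm{cl}\bigl(W-\{w(b,0),w(b,1)\}\bigr),\qquad b\in B.$$
Then $D(w(b,e))\subseteq\{b\}$ and $D(s_a)=\emptyset$. If $b\in P_a$, no target derives $x_a$ from a set of inputs omitting both $w(b,0)$ and $w(b,1)$. Thus (F1) gives $P_a\subseteq D(x_a)$.

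Let $J_a$ be the union of those sets $D(v)$, for $v\in E$, that are contained in $P_a$. By the definition of area,
$$\sum_a|J_a|\le\sum_{v\in E}|D(v)|\cdot|\{a:D(v)\subseteq P_a\}|\le2L\Lambda.$$
We can therefore fix $a$ with $|P_a-J_a|>k$.

Let $S$ be any transversal of the pairs with colors in $P_a$. Every target implies $(S\cup\{s_a\}\to x_a)$, so $h$ does too. Let $(T\to x_a)$ be the clause of $h$ that adds $x_a$ during forward chaining from $S\cup\{s_a\}$. By (F1),
$$T\subseteq S\cup\{s_a\}\cup E.$$
Lemma 1 gives $D(v)\subseteq P_a$ for each $v\in T$, so $D(T\cap E)\subseteq J_a$. It also gives $P_a\subseteq D(T)$. Hence $T$ contains a member of $S$ of every color in $P_a-J_a$, and Lemma 2 applies. Q.E.D.

### 4.2 Choosing the circuit

If long clauses are allowed, we can use the inner product system with no gates except leaves. For three-literal clauses we need a system of small area computed by few binary gates. We obtain it by deleting nodes of a butterfly network.

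**Lemma 6** *Let $\kappa=4(d+1)^2$. There is a palette system with $\sum_a|P_a|\ge R^2/4$ and area at most $2\kappa^2R$, computed by a circuit with at most $(d+1)R$ gates, at most two children per gate, and $|O_a|\le1$ for all $a$.*

For $0\le j\le d$, the nodes at level $j$ are the pairs consisting of a binary string of length $j$ and one of length $d-j$. The *route* of $(a,b)$ visits the nodes
$$(a_1\cdots a_j,\ b_{j+1}\cdots b_d),\qquad j=0,\ldots,d.$$
Join consecutive nodes of each route by an edge. Every node above level 0 has two predecessors, and each route is the only path between its ends.

Delete each node independently with probability $p=1/(2(d+1))$. Put $b$ in $P_a$ if the whole route of $(a,b)$ survives. Each route survives with probability at least $1/2$. Thus, with probability at least $1/3$, at least a quarter of the routes survive.

The probability that some level has $\kappa$ first coordinates and $\kappa$ second coordinates with all $\kappa^2$ corresponding nodes surviving is at most
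$$(d+1)R^{2\kappa}e^{-p\kappa^2}\le(d+1)e^{-2\kappa}<1/3.$$
Fix an outcome with no such level and with at least $R^2/4$ surviving routes.

Suppose $B'\subseteq P_a$ for all $a\in A'$. Let $j$ be largest such that $A'$ has fewer than $\kappa$ distinct prefixes of length $j$. Then $|A'|\le\kappa2^{d-j}$. If $j=d$, this gives $|A'||B'|\le\kappa R$. Otherwise, by the property of level $j+1$, the set $B'$ has fewer than $\kappa$ distinct suffixes of length $d-j-1$. So $|B'|\le\kappa2^{j+1}$, and $|A'||B'|\le2\kappa^2R$.

The leaves of the circuit are the nodes at level 0. Call a node *reached* if it ends a surviving path from level 0. The other gates are the reached nodes above level 0, each with its reached predecessors as children. Let $O_a$ consist of the node $a$ at level $d$ if that node is reached, and be empty otherwise. Q.E.D.

**Theorem 7** *Consider learners that use no hints and whose hypotheses are sentences over the $n$ given variables.*

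1. *Learning acyclic sentences of depth two with at most $n$ clauses has cost $2^{\Omega(n)}$.*
2. *Learning acyclic sentences with at most $n$ clauses and at most three literals per clause has cost $2^{\Omega(n/\log^5n)}$.*

Let $n$ be large. For (1), use the inner product system, with $O_a$ the set of leaves with colors in $P_a$. Choose the largest power of two $R$ with $6R+1\le n$. The targets have depth two. Since $\sum_a|P_a|\ge R^2/2$, Lemma 5 applies with $k=L=R/8=\Omega(n)$.

For (2), use Lemma 6 with the largest $R=2^d$ such that $(2d+6)R+1\le n$. Every clause has at most two antecedents. Lemma 5 applies with
$$k=L=\lfloor R/(32\kappa^2)\rfloor=\Omega(n/\log^5n).$$

In either case, a learner of cost at most $2^L$ makes at most $2^L$ queries, all $k$-small. By Lemma 4 it succeeds on some target with probability at most $2^{-L}<2/3$. Q.E.D.

The brute-force method of [1, Section 4.1] simply collects counterexamples. There are at most $n2^n$ clauses, so its cost is $2^{O(n)}$. Part (1) is therefore optimal up to the constant in the exponent.

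## 5 A graph problem: two literals per clause

We identify a sentence consisting of clauses $(u\to v)$ with its graph. It implies $(S\to v)$ exactly when there is a path, possibly of length zero, from $S$ to $v$. Such a target cannot compute a conjunction. We will nevertheless force the hypothesis to compute one, because it does not know which of many edges is present.

### 5.1 One part

Given $k$ and $L$, let $R$ be the least power of two with $R\ge16k$, and let $g=1024L$. Use the inner product palettes. A part has $g$ *rows*, indexed by $i$, and four layers of variables:

- *sources* $w(i,b,e)$, for $b\in B$ and $e\in\{0,1\}$;
- *middle variables* $x(i,a)$, for nonzero $a\in B$;
- a set $Y$ of *outputs*, shared by the rows and divided into sets $Y_b$ of size $g$, one for each color;
- *guards* $z(i)$.

Write $Y(P)=\bigcup_{b\in P}Y_b$. Choose colors $\chi(i,a)$ uniformly from $P_a$, and choose fair bits $\alpha(i,y)$ for $y\in Y$, all independently. The edges are as follows.

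1. Both sources $w(i,\chi(i,a),e)$ have an edge to $x(i,a)$.
2. There is an edge from $x(i,a)$ to $y$ if $y\in Y_{\chi(i,a)}$ and $\alpha(i,y)=1$.
3. There is an edge from $y$ to $z(i)$ if $\alpha(i,y)=0$.

No source of row $i$ ever reaches $z(i)$, and a source of color $b$ reaches no output outside $Y_b$.

### 5.2 Many parts on the same variables

One part suffices for learners without hints. To bound the number of hints we overlay many parts, using Behrend's sphere construction [5] in the manner of Ruzsa and Szemerédi [11].

**Lemma 8** *For every $N\ge1$ there is a directed graph with four layers of $N$ nodes that is the union of $m(N)\ge1$ edge-disjoint paths, each visiting the layers in order, such that:*

1. *$m(N)\ge N^2\,2^{-O(\sqrt{\log N})}$;*
2. *any path in the graph between two nodes of one of these paths is a subpath of it.*

For bounded $N$, take one path. Otherwise put $j=\lfloor\sqrt{\log N}\rfloor$ and $u=\lfloor N^{1/j}/4\rfloor$. Some set $\Delta$ of at least $u^j/(ju^2)$ vectors in $\{0,\ldots,u-1\}^j$ has a common Euclidean norm. Take the paths
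$$(s,\ s+v,\ s+2v,\ s+3v),\qquad s\in\{0,\ldots,u-1\}^j,\quad v\in\Delta.$$
Each layer uses at most $(4u)^j\le N$ nodes. There are at least $u^{2j-2}/j$ paths, which gives (1). An edge determines both $s$ and $v$.

A path of $c\ge1$ steps between two nodes of the displayed path has steps $v_1,\ldots,v_c\in\Delta$ with sum $cv$. All these vectors have the same norm, so strict convexity forces each to equal $v$. This gives (2). Q.E.D.

Replace each node of this graph by a group of $2gR$ variables. Along each of the $m(N)$ paths place an independent part, assigning its four layers to the four groups by fixed injections. The target is the union of the edges of all parts. It is acyclic, has depth at most three, and uses at most $8NgR\le2^{18}NkL$ variables.

By Lemma 8, a path between two variables of one part uses only edges of that part. This remains true in the union of all possible targets. We call this property *isolation*.

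### 5.3 The lower bound

**Lemma 9** *Every part defeats every $k$-small sentence.*

Fix a part, and suppose it does not defeat $h$. All named variables below belong to this part. Write $u\preceq v$ if some possible target has a path from $u$ to $v$. By (F1), each $v\in\mathrm{cl}(S)$ satisfies $u\preceq v$ for some $u\in S$.

For $y\in Y$ put
$$M_y=\mathrm{cl}(\{u:u\not\preceq y\}).$$
Then $y\notin M_y$. Define $D$ as in Lemma 1. If $y\in D(v)$ then $v\preceq y$, so isolation gives
$$D(w(i,b,e))\subseteq Y_b,\qquad D(x(i,a))\subseteq Y(P_a),\qquad D(y)=\{y\}.$$

*Most middle variables have large sets $D$.* Call the pair $(x(i,a),y)$ *dropped* if $y\in Y(P_a)-D(x(i,a))$. Let $X_y$ be the set of middle variables forming a dropped pair with $y$. Since $X_y\subseteq M_y$, the hypothesis does not imply $(X_y\to y)$.

Suppose $X_y$ has $c_i\le R$ members in row $i$. The probability that one of them has an edge to $y$ is
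$$\tfrac12\bigl(1-(1-2/R)^{c_i}\bigr)\ge\tfrac12\bigl(1-e^{-2c_i/R}\bigr)\ge\frac{c_i}{4R}.$$
The rows are independent, so the probability of no edge from $X_y$ to $y$ is at most $e^{-|X_y|/(4R)}$. By (F2) this probability exceeds $4^{-L}$. Hence
$$|X_y|<8RL=gR/128.$$

There are $gR$ outputs and $g$ rows. We can therefore fix a row $i$ with fewer than $gR^2/128$ dropped pairs. Write $x_a=x(i,a)$, and call $x_a$ *thin* if $|D(x_a)|\le gR/4$. Since $|Y(P_a)|=gR/2$, a thin variable is in at least $gR/4$ dropped pairs. So fewer than $R/32$ of the $x_a$ are thin, and at least $R/2$ are not.

*Few outputs can be derived.* Let $E$ be the set of outputs in the closure of all the sources of row $i$. Some member of $E$ has an edge to $z(i)$ with probability $1-2^{-|E|}$. If $|E|\ge2L$, then (F2) makes $h$ derive $z(i)$ from these sources. By isolation no target does this, contrary to (F1). Thus $|E|<2L\le g$.

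*Other middle variables give little help.* Let $C_a$ be the closure of the sources of row $i$ with colors in $P_a$. If $a'\ne a$ and $x_{a'}\in C_a$, then Lemma 1 gives
$$D(x_{a'})\subseteq Y(P_a\cap P_{a'}),$$
so $x_{a'}$ is thin. Let $J_a$ be the union of these sets $D(x_{a'})$.

Consider one thin variable $x$, and let $B'$ be the set of colors occurring in $D(x)$. Then $|D(x)|\le g|B'|$, and $x\in C_a$ implies $B'\subseteq P_a$. By Lemma 3, $x$ contributes at most $gR$ to $\sum_a|J_a|$. That sum is therefore at most $gR^2/32$. Hence some $x_a$ that is not thin has $|J_a|\le gR/16$. For this $a$, using $R\ge16$,
$$|D(x_a)-J_a-E|>gR/4-gR/16-g\ge gR/8.$$
The set on the left thus contains outputs of more than $R/8>k$ colors.

*The hypothesis is not small.* Let $S$ be any transversal of the source pairs of row $i$ with colors in $P_a$. Every target has an edge from $S$ to $x_a$, so $h$ implies $(S\to x_a)$. Let $(T\to x_a)$ be the clause that adds $x_a$ during forward chaining from $S$. By (F1), $T$ contains no source outside $S$.

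If $v\in T$ and $D(v)\ne\emptyset$, then $w\preceq v$ and $v\preceq y$ for some $w\in S$ and $y\in Y$. By isolation, $v$ is a member of $S$, a variable $x_{a'}$ with $a'\ne a$, or an output. In the second case $D(v)\subseteq J_a$, and in the third $D(v)\subseteq E$. Lemma 1 now gives
$$D(x_a)-J_a-E\subseteq D(T\cap S).$$
Each source accounts for only one color, so $|T\cap S|>k$. Lemma 2 completes the proof. Q.E.D.

**Theorem 10** *Let $N=\lfloor n/(2^{18}kL)\rfloor\ge1$. Suppose a learner learns the acyclic two-literal sentences of depth at most three on $n$ variables, using at most $2^L$ equivalence queries, all $k$-small. Then on some run it makes at least*
$$\frac{L\,m(N)}{3\log(n+2)}$$
*requests for hints. In particular, a learner without hints must have $kL>n/2^{18}$.*

By Lemmas 4 and 9, its number $q$ of requests satisfies $(n+2)^q2^{-Lm(N)}\ge2/3$. Hence
$$q\log(n+2)\ge Lm(N)-\log(3/2)\ge Lm(N)/3.$$
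Q.E.D.

**Corollary 11** *For the class in Theorem 10, with hypotheses over the given variables, the following hold.*

1. *Learning without hints has cost $2^{\Omega(\sqrt n)}$.*
2. *Without hints, hypotheses of bounded width require $2^{\Omega(n)}$ queries, and hypotheses of polynomial size require $2^{\Omega(n/\log n)}$ queries.*
3. *Every learner of cost $2^{n^{o(1)}}$ needs $n^{2-o(1)}$ requests for hints.*

For (1), take $k=L=\lfloor\sqrt n/2^9\rfloor$. For (2), take $k=O(1)$ and $k=O(\log n)$ respectively. For (3), take $k=L=n^{o(1)}$, so that $N=n^{1-o(1)}$. Q.E.D.

Part (2) replaces the conditional result of [1, Section 7.3] by an unconditional exponential bound. Part (3) is nearly optimal, because $n(n-1)$ requests determine every edge of the target.

## 6 Limits of the lower bound for graphs

### 6.1 A matching tradeoff

We now show that the condition $kL=\Omega(n)$ is tight up to logarithmic factors. Following the general approach of [6, 9], we build a hypothesis from a sample of the remaining candidates, so that any counterexample eliminates many of them. The additional problem here is that the clauses of the hypothesis can be chained together.

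Let $n\ge2$ and $1\le r\le n$ be integers. Let $\mu$ be the uniform distribution on a nonempty set of directed graphs on $V$, with cycles allowed. For a graph drawn from $\mu$, let $A(y)$ be the set of variables with a path to $y$, including $y$ itself.

**Lemma 12** *For each $y$ there is a set $H_y$ such that the event $\mathcal E_y=\{|A(y)-H_y|<r\}$ has probability at least $1/2$, and every $v\in H_y$ satisfies*
$$\mu\bigl(\mathcal E_y\text{ and }v\in A(y)\bigr)\ge r/(2n).$$

Start with $H=V$, and consider the expectation of $\min(r,|A(y)-H|)$, which is initially zero. Removing $v$ from $H$ increases it by exactly
$$\mu\bigl(|A(y)-H|<r\text{ and }v\in A(y)\bigr).$$
Remove variables one at a time as long as some removal gives an increase less than $r/(2n)$. Let $H_y$ be the final set. It has the second property by construction. The final expectation is at most $r/2$, so $\mathcal E_y$ fails with probability at most $1/2$. Q.E.D.

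Put
$$\ell=\lfloor\log n\rfloor+1,\qquad t=\left\lceil\frac{2n}{r}\ln(16n^2)\right\rceil,\qquad\delta=\frac1{4t\,n^{(r+1)\ell+1}}.$$

**Lemma 13** *There is a sentence $h$ of width at most $t\ell$ such that, for every clause, at least a fraction $\delta$ of the graphs agree with $h$ on whether that clause is implied.*

Let $\mathcal K$ be the family of intersections of $\ell$ sets of the form $H_y\cup Z$ with $|Z|<r$, allowing repetitions. Then $|\mathcal K|\le n^{(r+1)\ell}$.

Draw $t$ graphs independently from $\mu$, with ancestor sets $A_1(y),\ldots,A_t(y)$. Let $I_y$ be the set of indices of the samples satisfying $\mathcal E_y$, and put
$$U_y=\bigcup_{i\in I_y}A_i(y).$$
We require three properties.

(a) For all $y$, the set $I_y$ is nonempty and $H_y\subseteq U_y$.

(b) Whenever $v\in A_i(y)$, we have $\mu(v\in A(y))\ge\delta$.

(c) Whenever $A_i(x)\subseteq K\in\mathcal K$, we have $\mu(A(x)\subseteq K)\ge\delta$.

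By Lemma 12, (a) fails with probability at most $2n^2e^{-tr/(2n)}\le1/8$. By union bounds, (b) fails with probability at most $tn^2\delta\le1/4$, and (c) with probability at most $tn|\mathcal K|\delta\le1/4$. Fix samples satisfying all three.

Let $h$ consist of all clauses $(T\to x)$ such that $|T|\le t\ell$ and $T$ meets every set $U_y$ containing $x$.

Suppose first that $h$ implies $(S\to y)$. The set $V-U_y$ is closed under $h$, and it omits $y$ by (a). So $S$ contains some $v\in U_y$. By (b), at least a fraction $\delta$ of the graphs imply $(S\to y)$.

For the other direction, suppose that less than a fraction $\delta$ of the graphs fail to imply $(S\to x)$. We must show that $h$ implies it. Fix $i$ and let
$$Q_i=\{y:i\in I_y\text{ and }x\in A_i(y)\}.$$
For any $y_1,\ldots,y_\ell\in Q_i$, the set
$$K=\bigcap_{j=1}^{\ell}\bigl(H_{y_j}\cup A_i(y_j)\bigr)$$
belongs to $\mathcal K$. It contains $A_i(x)$, by transitivity of reachability. If $S$ missed $K$, then by (c) at least a fraction $\delta$ of the graphs would fail to imply $(S\to x)$. So $S$ meets $K$, and by (a) it meets $U_{y_1}\cap\cdots\cap U_{y_\ell}$.

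It follows that for every nonempty $Q\subseteq Q_i$, some member of $S$ lies in $U_y$ for more than half of the $y\in Q$. Otherwise, for independent uniform choices $y_1,\ldots,y_\ell$ from $Q$, the intersection would meet $S$ with probability at most $n2^{-\ell}<1$.

Choosing such members greedily, we find at most $\ell$ members of $S$ that together meet all the sets $U_y$ with $y\in Q_i$. Do this for each $i$, and let $T$ be the set of all chosen variables. Every $y$ with $x\in U_y$ belongs to some $Q_i$. Hence $(T\to x)$ is a clause of $h$, and $T\subseteq S$. Q.E.D.

**The procedure *Learn-Graph*$(r)$**

1. Let $\mathcal G$ be the set of all directed graphs on $V$.
2. By exhaustive search, find a sentence $h$ as in Lemma 13 for $\mathcal G$, and query it. Halt if the reply is *yes*.
3. Remove from $\mathcal G$ the graphs that agree with $h$ on the counterexample, and return to step 2.

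**Theorem 14** *Learn-Graph$(r)$ learns every two-literal sentence without hints, using $2^{O(r\log^2n)}$ equivalence queries. Its hypotheses have width $O((n/r)\log^2n)$ and size $2^{O((n/r)\log^3n)}$. With $r=\lceil\sqrt{n\log n}\,\rceil$, its cost is $2^{O(\sqrt n\log^{5/2}n)}$.*

The target is never removed. Initially $|\mathcal G|\le2^{n^2}$, and each counterexample removes at least a fraction $\delta$. There are therefore at most $n^2/\delta$ counterexamples. A sentence of width $t\ell$ has at most $n(n+1)^{t\ell}$ clauses. Substituting the values of $t$, $\ell$, and $\delta$ gives the bounds. Q.E.D.

This theorem bounds the queries only. The exhaustive search may take much longer.

### 6.2 Graphs of depth two

The depth in Theorem 10 cannot be reduced. Define the *height* of a variable to be the length of the longest target path ending at it. The following procedure keeps a lower bound $\lambda(v)$ on the height of each $v$, and a set $U_v$ containing all its proper ancestors.

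**The procedure *Learn-Shallow***

1. Set $\lambda(v)=0$ and $U_v=V-\{v\}$ for all $v$.
2. Put $Y_x=\{y:\lambda(y)=2,\ x\in U_y\}$. Query the sentence $h$ with the following clauses, and halt if the reply is *yes*:
   - $(u\to y)$, whenever $\lambda(y)=2$, $u\in U_y$, and $\lambda(u)\le1$;
   - $(\{u\}\cup Y_x\to x)$, whenever $\lambda(x)=1$, $u\in U_x$, and $\lambda(u)=0$.
3. On a negative counterexample $(S\to v)$, remove the members of $S$ from $U_v$.
4. On a positive counterexample $(S\to v)$, increase $\lambda(v)$ by one if $\lambda(v)=0$ or if no $u\in S\cap U_v$ has $\lambda(u)=0$. Otherwise choose $y\in Y_v-\mathrm{cl}(S)$ and remove $v$ from $U_y$.
5. Return to step 2.

**Theorem 15** *Learn-Shallow learns acyclic two-literal sentences of depth at most two in polynomial time, without hints. It makes at most $n^2+n+1$ equivalence queries, whose hypotheses may be cyclic and have long clauses.*

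We show that each counterexample preserves the two invariants and either shrinks a set $U_v$ or increases a value $\lambda(v)$. A counterexample $(S\to v)$ always has $v\notin S$.

For a negative counterexample, $S$ contains no ancestor of $v$, so the removal is safe. To see that it removes something, consider the clause that adds $v$ during forward chaining from $S$, and its antecedent $u\in U_v$ named in step 2. If $\lambda(u)=0$, no clause derives $u$. If $\lambda(u)=1$, then $\lambda(v)=2$, and every clause deriving $u$ has $v$ as an antecedent. In either case $u\in S$.

For a positive counterexample, $S$ contains a proper ancestor $u$ of $v$. Then $u\in U_v$ and $\lambda(u)\le1$. We cannot have $\lambda(v)=2$, since $h$ would contain $(u\to v)$. If $\lambda(v)=0$, increasing it is safe. If $\lambda(v)=1$ and no member of $S\cap U_v$ has value zero, then $\lambda(u)=1$, so $v$ has height two and the increase is again safe.

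In the remaining case some $y\in Y_v$ lies outside $\mathrm{cl}(S)$, since otherwise $h$ would derive $v$. If $v$ were an ancestor of $y$, then $u$ would be one too, and $h$ would contain $(u\to y)$. So removing $v$ from $U_y$ is safe.

There are at most $n(n-1)$ removals and $2n$ increases, and each iteration takes polynomial time. Q.E.D.

## 7 Comments

Our lower bounds use the requirement of [1] that hypotheses be Horn sentences over the given variables. Some restriction is necessary for an unconditional bound, since the halving algorithm [2] makes only polynomially many queries on these classes when arbitrary predictors are allowed. The reduction from circuits in [1] is complementary: it needs a hardness assumption, but applies to any efficient predictor.

We have not settled two questions. The first is whether the logarithmic factors can be removed from the exponents for two and three literals per clause. The second is whether two-literal sentences can be learned without hints in *time* $2^{\tilde O(\sqrt n)}$. Theorem 14 shows that the number and length of the queries are no obstacle to this.
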